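\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{One Slot Suffices: Reservoir Scheduling and Square-Root Regret in\\
Capacity-Constrained Delayed Bandit Optimization}
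\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much regret must a convex bandit learner incur if it can wait for only $C$
delayed observations at a time? For horizon $T$, dimension $k$, total delay
$\dtot$ and peak backlog $\smax$, the best known guarantee, due to Xiang, Yang
and Shen, has order $\sqrt{E_C\dtot}+T^{3/4}(1+\smax/C)^{1/4}\sqrt k$, where
$E_C$ is a logarithmic restart factor. It requires $C\ge\ln T+1$ and a
notification whenever an untracked round expires.

We give a scheduler that needs neither assumption. Its importance weights are
exactly unbiased, and their second moments sum to at most $T+2\dtot/C$. For
every $C\ge1$, with no prior information about the delays, it yields a
gradient learner and an exponential-weights learner with respective regrets
\[
 O\!\left(\sqrt{\dtot}+T^{3/4}\Bigl(1+\frac{\dtot}{CT}\Bigr)^{1/4}\sqrt k\right)
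 \quad\text{and}\quad
 \widetilde O\!\left(\sqrt{k\,\dtot}+k^{3/2}\sqrt{T+\dtot/C}\right),
\]
geometric scales being suppressed. The first bound removes $E_C$ and replaces
the peak backlog by the average backlog. The second, whose running time is
exponential in $k$, shows that in fixed dimension the minimax regret is
$\widetilde\Theta(\sqrt{T+\dtot})$ at every capacity. Lower bounds show that,
up to logarithms, the first guarantee is optimal in high dimension, and the
second is within a factor $k^{1/4}$ of optimal in the worst case over domains.
\end{abstract}

\section{Introduction}

In capacity-constrained online learning, a delayed observation is received
only if its round occupies one of $C$ tracking slots for the whole wait
\citep{rar25,rar26}. For one-point bandit convex optimization (BCO), Xiang,
Yang and Shen \citep{xys26} proved the regret bound
\begin{equation}\label{eq:old}
 O\!\left(GD\left[\sqrt{E_C\dtot}
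 +T^{3/4}\Bigl(1+\frac{\smax}{C}\Bigr)^{1/4}\sqrt{\nu k}+1\right]\right),
 \qquad E_C=\Theta\bigl(\log(2+\smax/C)\bigr),
\end{equation}
where $G,D,\nu$ are the scales defined in Section~\ref{sec:model}. Their
learner needs $C\ge\ln T+1$, and it must be told when untracked rounds expire.

The peak still governs the second term of \eqref{eq:old}, so one short burst
is paid for over the whole horizon. Suppose $\sqrt T$ consecutive rounds have
delay $\sqrt T$, the other rounds have no delay, and $C$ is logarithmic. Then
$\dtot=T$, yet \eqref{eq:old} is $\widetilde\Theta(T^{7/8})$. Our two learners
have regret $O(T^{3/4})$ and $\widetilde O(T^{1/2})$ on this instance.

The peak, the logarithmic capacity and the expiry messages all enter through
the admission rule. It samples rounds at a rate calibrated to the backlog and
relies on the slots rarely being full. We run a reservoir sampler in each slot
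instead, and reset it whenever it delivers. A delivered round is weighted by
the number of rounds from which it was sampled. These weights can be heavy
tailed, but the two quadratic forms in the weights that determine regret have
exact expectations.

The exponent $3/4$ comes from the gradient estimator. To remove it we need a
$\sqrt T$-regret method that tolerates delays together with large weights that
are unknown when the query is made. We construct a one-point loss estimator
for an arbitrary distribution over actions and use it in exponential weights.
Throughout, we write
\[
 T_C=T+\dtot/C .
\]

\paragraph{Contributions.}
\begin{enumerate}
 \item \emph{Exact energy identities.} The reservoir scheduler works for every
 $C\ge1$, has no parameter to tune, and never looks at an untracked round
 (Theorem~\ref{thm:scheduler}).
 \item \emph{Average backlog in place of peak backlog.} An efficient learner
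 satisfies \eqref{eq:old} with $E_C$ replaced by $1$ and $\smax$ replaced by
 $\dtot/T\le\smax$ (Theorem~\ref{thm:gradient}).
 \item \emph{Square-root regret.} A second learner has regret
 $\widetilde O(\sqrt{k\dtot}+k^{3/2}\sqrt{T_C})$ (Theorem~\ref{thm:sqrt}).
 Without delay this is the best known rate for adversarial BCO \citep{bjlr26}.
\end{enumerate}
Theorem~\ref{thm:lower} supplies lower bounds. In particular, the
capacity-dependent one-point term of Theorem~\ref{thm:gradient} is necessary in
high dimension. Table~\ref{tab:results} collects the rates.

\begin{table}[t]
\centering
\caption{Regret for convex losses, with geometric scales suppressed. The last
three rows also suppress logarithms. The lower bounds hold even when the delays
are known in advance.}
\label{tab:results}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Regret & Capacity & Untracked expiries\\
\midrule
\citep{rar26} & $\sqrt{T\smax}+\sqrt k\,T^{3/4}(1+\smax/C)^{1/4}$
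 & $\Omega(\ln T)$ & observed\\
\citep{xys26} & $\sqrt{E_C\dtot}+\sqrt k\,T^{3/4}(1+\smax/C)^{1/4}$
 & $\ge\ln T+1$ & observed\\
Theorem~\ref{thm:gradient} & $\sqrt{\dtot}+\sqrt{kT}\,T_C^{1/4}$ & any & hidden\\
Theorem~\ref{thm:sqrt} & $\sqrt{k\dtot}+k^{3/2}\sqrt{T_C}$ & any & hidden\\
\midrule
Lower, cube & $\min\{T,\sqrt{k(T+\dtot)}\}$ & any & \\
Lower, ball & $\sqrt{\dtot}+\min\{T,\sqrt{kT}\,T_C^{1/4},k^{5/4}\sqrt{T_C}\}$
 & any & \\
\bottomrule
\end{tabular}
\end{table}

\section{Model and notation}\label{sec:model}

The domain $\cK\subset\R^k$ is compact and convex, has diameter at most $D$,
and contains the ball $r\mathbb B^k$. An oblivious adversary chooses convex
$G$-Lipschitz losses $f_t:\cK\to[-M,M]$ and delays $d_t\in\{0,\ldots,T-t\}$.
The learner knows $T,C,\cK,G,D,M,r$, and we put $\nu=M/(Gr)$.

In round $t$ the learner plays $x_t\in\cK$. It may then preempt tracked rounds,
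irrevocably, and may start tracking $t$. At most $C$ rounds may be tracked at
any time. At the end of the round, each tracked $s$ with $s+d_s=t$ is
\emph{delivered}: the learner receives $(s,f_s(x_s))$ and the slot becomes
free. Nothing is ever revealed about untracked rounds. This is the
non-clairvoyant preemptive model of \citep{rar25}. A learner for it also runs
in the semi-clairvoyant model of \citep{rar26,xys26}, by ignoring the extra
messages.

Let $\cB_t=\{s<t:t\le s+d_s\}$, $\smax=\max_t|\cB_t|$ and
$\dtot=\sum_td_t=\sum_t|\cB_t|$. For $u\in\cK$ and weights $w_t\ge0$, set
\[
 R_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr),\qquad
 \Reg^w(u)=\sum_{t=1}^Tw_t\bigl(f_t(x_t)-f_t(u)\bigr).
\]
The point $x^*$ minimizes $\sum_tf_t$. The letter $c$ denotes positive
universal constants that may change between occurrences.

\section{Reservoir scheduling and exact energy}

Algorithm~\ref{alg:scheduler} deals the rounds to the slots cyclically. Each
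slot counts the rounds it has been dealt since its last delivery.

\begin{algorithm}[ht]
\caption{Reservoir scheduler}\label{alg:scheduler}
\begin{algorithmic}[1]
\State Start with $C$ empty slots, each with a counter equal to zero.
\For{$t=1,\ldots,T$}
 \State After $x_t$ is played, add one to the counter of slot $t\bmod C$.
        Call the new value $n_t$.
 \State With probability $1/n_t$, put $t$ in that slot and preempt any occupant.
 \For{each round $s$ delivered at the end of round $t$}
  \State Set $w_s$ to the counter of its slot, then reset that counter to zero.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Rounds that are never delivered have $w_t=0$. Define the \emph{diagonal energy}
and the \emph{overlap energy} by
\begin{equation}\label{eq:energies}
 W=\sum_tw_t^2,\qquad S=W+2\sum_t\sum_{s\in\cB_t}w_sw_t .
\end{equation}

\begin{theorem}[Exact energy]\label{thm:scheduler}
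For every $C\ge1$ and every delay vector, Algorithm~\ref{alg:scheduler} respects
the capacity and has $\sum_tw_t=T$ on every sample path. Its weights depend only
on the delays and on its own coins, and
\[
 \E W=T+2\sum_t\lfloor d_t/C\rfloor\le2T_C,\qquad \E S=T+2\dtot .
\]
Every learner that uses it satisfies $\E R_T(u)=\E\Reg^w(u)$ for each $u\in\cK$.
\end{theorem}

The reason is a telescoping product. While a round waits in its slot, the
probability that it is still there is the reciprocal of the slot's counter.
Capacity therefore affects $\E W$, which will multiply the variance of the
estimator. It has no effect on $\E S$, which will measure the cost of acting on
stale information.

\section{Tuning from delivered weights}

A \emph{base learner} has a state, a query rule and an update rule. The query
rule maps the state and a fresh random seed to a point of $\cK$. The state
changes only at a delivery. The update may use the delivered value, its weight,
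and the state and seed that produced the query.

Once the scheduler's coins are fixed, only delivered rounds matter. Number them
$i=1,\ldots,N$ in order of delivery, breaking ties by round, and index their
losses, queries and weights by $i$. Let $a_i<i$ be the number of deliveries that
precede query $i$. Thus query $i$ is drawn from state $a_i$, and its feedback
turns state $i-1$ into state $i$.

We call any fixed sequence $(f_i,w_i,a_i)_{i\le N}$ with $0\le a_i<i$, $w_i>0$
and $\sum_iw_i\le T$ a \emph{delivery game}. Put
\[
 A_i=\{j:a_i<j<i\},\qquad W_n=\sum_{i\le n}w_i^2,\qquad
 S_n=W_n+2\sum_{i\le n}\sum_{j\in A_i}w_iw_j .
\]
Two indices $j<i$ \emph{overlap} if $j\in A_i$. For the scheduler this means
that their intervals $[t,t+d_t]$ intersect, so $W=W_N$ and $S=S_N$ agree with
\eqref{eq:energies}. The learner can compute $W_n$ and $S_n$ at delivery $n$.

We write $\E_i$ for expectation given the seeds of queries $1,\ldots,i-1$. These
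seeds determine states $0,\ldots,i-1$ and are independent of the seed of query
$i$.

\begin{lemma}[Overlap inequality]\label{lem:overlap}
In every delivery game,
\[
 \sum_iw_i\sum_{j\in A_i}w_j\le\frac S2,\qquad
 \sum_iw_i\Bigl(\sum_{j\in A_i}w_j^2\Bigr)^{1/2}\le\sqrt{SW}.
\]
\end{lemma}

Let $(\cA_\rho)$ be base learners indexed by $\rho\in\{1,2,4,\ldots\}$, and let
$\beta(\rho)\ge0$ be nonincreasing. Algorithm~\ref{alg:wrapper} chooses $\rho$
online.

\begin{algorithm}[ht]
\caption{Energy doubling}\label{alg:wrapper}
\begin{algorithmic}[1]
\State Set $\rho_0=1$ and start a copy of $\cA_1$. Draw each $x_t$ from the
       current copy, and track rounds with Algorithm~\ref{alg:scheduler}.
\For{each delivery $n=1,2,\ldots$}
 \State Let $\rho_n$ be the least $\rho\in\{1,2,4,\ldots\}$ with
        $S_n+\beta(\rho)W_n\le\rho^2$.
 \State If $\rho_n>\rho_{n-1}$, replace the current copy by a fresh copy of
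        $\cA_{\rho_n}$.
 \State If the current copy made query $n$, update it. Otherwise discard the value.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Energy doubling]\label{lem:doubling}
Suppose $f_t(x)-f_t(u)\le K$ for all $t,x,u$. Suppose also that $\cA_\rho$ has
$\E\Reg^w(u)\le K\rho$ for every $u$ in every delivery game with
$S+\beta(\rho)W\le\rho^2$. Then Algorithm~\ref{alg:wrapper} satisfies
$\E R_T(x^*)\le4K\,\E\rho_N$.
\end{lemma}

Since $\rho$ is the scale of the regret itself, the epoch costs form a geometric
series. This is why no analogue of $E_C$ appears.

\section{Untuned average-backlog algorithm}

The first base learner is gradient descent with lazy projection and the
estimator of \citep{fkm05}. If $\rho\ge T$, it always plays $0$. Otherwise put
$\delta=r\rho/T$, $\eta=D/(G\rho)$ and $\cK_\delta=(1-\delta/r)\cK$. With $U_i$
uniform on the unit sphere and $y_0=0$, it uses
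\begin{equation}\label{eq:gd}
 x_i=y_{a_i}+\delta U_i,\qquad \hat g_i=\frac k\delta f_i(x_i)U_i,\qquad
 y_i=\Pi_{\cK_\delta}\Bigl(-\eta\sum_{j\le i}w_j\hat g_j\Bigr).
\end{equation}

\begin{lemma}[Weighted gradient learner]\label{lem:gd}
In every delivery game with $S+(\nu kT/\rho)^2W\le\rho^2$, this learner has
$\E\Reg^w(u)\le4GD\rho$ for all $u\in\cK$.
\end{lemma}

\begin{theorem}[Average-backlog hard-capacity BCO]\label{thm:gradient}
For every $C\ge1$ and every delay vector, Algorithm~\ref{alg:wrapper} with the
learners \eqref{eq:gd} and $\beta(\rho)=(\nu kT/\rho)^2$ satisfies
\[
 \E R_T(x^*)\le cGD\left[\sqrt{\dtot}
 +T^{3/4}\Bigl(1+\frac{\dtot}{CT}\Bigr)^{1/4}\sqrt{\nu k}\right].
\]
\end{theorem}

Since $\dtot\le T\smax$, this implies \eqref{eq:old} on every instance. The
algorithm computes at most one Euclidean projection per delivery.

\section{Square-root regret at every capacity}\label{sec:sqrt}

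Put $\Lambda=\max\{1,GD/M\}$ and $L=\ln(3k\Lambda T)$. To describe the second
learner, rescale space by $1/D$ and replace each $f_t$ by $(f_t+M)/(2M)$. The
domain then has diameter at most one, and the losses lie in the class
$\mathfrak F$ of convex $\Lambda$-Lipschitz functions $\cK\to[0,1]$. Fix a
$1/(\Lambda T)$-net $\cX\subset\cK$ with
\[
 \ln|\cX|\le H:=k\ln(3\Lambda T).
\]
For functions on $\cX$ we write $\ip qs=\sum_zq(z)s(z)$.

\begin{lemma}[One-point design for an arbitrary distribution]\label{lem:design}
There is a number $1\le\beta\le ck^2L^4$ with the following property. For every
distribution $q$ with full support on $\cX$, there are a random pair $(x,h)$,
with $x\in\cK$ and $h:\cX\to\R$, and a deterministic function
$V:\cX\to[0,\infty)$, such that for every $f\in\mathfrak F$ the function
$s(z)=\E[h(z)f(x)]$ satisfies
\begin{enumerate}
 \item[(a)] $s(z)\le f(z)+1/T$ for all $z\in\cX$;
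 \item[(b)] $\E f(x)\le\ip qs+1/T$;
 \item[(c)] $\E h(z)^2\le V(z)$ for all $z\in\cX$, and $\ip qV\le\beta$.
\end{enumerate}
\end{lemma}

\paragraph{Proof idea.}
Apart from negligible mass, $q$ splits into $O(L)$ pieces, each of which has no
outliers relative to its own covariance. On one piece we query a narrow Gaussian
around the mean and use a likelihood-ratio estimator. We select each piece with
probability equal to its mass, which multiplies the average variance only by the
number of pieces. No log-concavity of $q$ is needed, so the updates below are
free to clip and reweight the estimates.

\medskip
The state of the base learner is a distribution $q_i$ on $\cX$, with $q_0$
uniform. Query $i$ is a draw $(x_i,h_i)$ from the design for $q_{a_i}$, whose
variance bound we call $V_i$. Let $\eta=\sqrt H/(5\rho)$. At delivery $i$,
define the following functions on $\cX$:
\[
 \theta_i=\min\{1,q_{a_i}/q_{i-1}\},\qquad
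 Y_i=\eta w_i\theta_ih_if_i(x_i),\qquad v_i=\eta^2w_i^2\theta_i^2V_i .
\]
With $\operatorname{clip}$ denoting projection onto $[-1/2,1/2]$, update by
\begin{equation}\label{eq:ew}
 \psi_i=\bigl(\operatorname{clip}(Y_i)-v_i/2\bigr)\one\{v_i\le1\},\qquad
 q_i(z)\propto q_{i-1}(z)e^{-\psi_i(z)} .
\end{equation}
The factor $\theta_i$ transfers the variance bound from $q_{a_i}$ to $q_{i-1}$.
Clipping protects against large weights, and the term $v_i/2$ offsets the upward
bias that clipping can cause.

\begin{lemma}[Weighted exponential-weights learner]\label{lem:ew}
In every delivery game with losses in $\mathfrak F$ and $S+\beta W\le\rho^2$,
this learner has $\E\Reg^w(u)\le13\sqrt H\rho$ for all $u\in\cK$.
\end{lemma}

\begin{theorem}[Square-root hard-capacity BCO]\label{thm:sqrt}
For every $C\ge1$ and every delay vector, Algorithm~\ref{alg:wrapper} with the
learners \eqref{eq:ew} and $\beta(\rho)=\beta$ satisfies, in the original scale,
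\[
 \E R_T(x^*)\le cM\left[\sqrt{kL\,\dtot}
 +k^{3/2}L^{5/2}\sqrt{T+\frac{\dtot}C}\right].
\]
\end{theorem}

Indeed, $\rho_N\le2\sqrt{S+\beta W}$. Lemmas~\ref{lem:doubling}
and~\ref{lem:ew}, Jensen's inequality and Theorem~\ref{thm:scheduler} bound the
normalized regret by
\[
 104\sqrt{H\,(T+2\dtot+2\beta T_C)} .
\]
Multiplying by $2M$ proves the theorem. Once $C\ge k^2L^4$, the bound has the
same order as it does with unlimited tracking, however long the delays are.

\section{Complementary lower bounds}

\begin{theorem}[Delay and capacity lower bounds]\label{thm:lower}
Let $0\le d<T$ be an integer and $d_t=\min\{d,T-t\}$, so that
$dT/2\le\dtot\le dT$. Fix $C\ge1$ and any randomized learner, which may know
the delays.
\begin{enumerate}
 \item[(a)] On $\cK=[-1,1]^k$, some sequence of linear losses with $G=M=1$
 forces
 \[
  \E R_T(x^*)\ge c\min\bigl\{T,\sqrt{k(T+\dtot)}\bigr\}.
 \]
 \item[(b)] Let $k$ and $T$ exceed a universal constant. On $\cK=\mathbb B^k$,
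 some sequence of differentiable convex losses with $G=1$ and
 $M=2+4\sqrt{\ln T}$ forces
 \[
  \E R_T(x^*)\ge c\left[\sqrt{\dtot}
  +\min\bigl\{T,\ \sqrt{kT}\,T_C^{1/4},\ k^{5/4}\sqrt{T_C}\bigr\}\right].
 \]
\end{enumerate}
\end{theorem}

To compare these with the upper bounds, cap the latter by the trivial linear
bound.
\begin{itemize}
 \item If $k^3\ge T^2/T_C$, the last entry of the minimum in (b) is redundant.
 Theorem~\ref{thm:gradient} is then optimal on the ball, jointly in $T$,
 $\dtot$, $C$ and $k$, up to the factor $\sqrt\nu=O((\ln T)^{1/4})$.
 \item If $\min\{C,d\}\ge k^2L^4$, Theorem~\ref{thm:sqrt} is optimal on the
 cube up to a factor $O(\sqrt L)$.
 \item In general, Theorem~\ref{thm:sqrt} exceeds the larger of (a) and (b) by
 a factor $\widetilde O(k^{1/4})$. For fixed $k$, it matches (a) up to
 logarithms at every capacity.
\end{itemize}

\section{Relation to prior work and scope}

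\paragraph{Hard capacity.}
Ryabchenko, Attias and Roy introduced the model for finite action sets
\citep{rar25}. There they obtained the $\dtot/C$ dependence, up to logarithms,
for $C=\Omega(\log T)$. They assume either that each delay is revealed when its
round starts, or that a bound on the largest delay is known, which is then paid
additively. For a fixed known delay they track one random representative per
batch. Algorithm~\ref{alg:scheduler} can be read as a version of that idea in
which a batch ends when its representative is delivered, the representative
being maintained by classical reservoir sampling \citep{vitter85}.

The convex model and the reduction to a delayed weighted game are from
\citep{rar26}, which also identified the role of products of overlapping
weights. The closest result to ours is \eqref{eq:old}, from \citep{xys26}.
That paper also charges the rounds pending at a restart directly, as we do in
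Lemma~\ref{lem:doubling}.

\paragraph{Delayed learning with unlimited tracking.}
Analysis in order of delivery appears in \citep{jgs16,rar26b}, and doubling
under delays in \citep{bistritz22}. The rate $\sqrt{\dtot}+T^{3/4}\sqrt k$ of
\citep{rar26b} is the case $C\ge\dtot/T$ of Theorem~\ref{thm:gradient}. One can
also get square-root regret by running parallel copies of an undelayed learner
\citep{jgs13}. That approach tracks every round and puts the full dimension
factor on the delay term. The factor $\theta_i$ in \eqref{eq:ew} is the
delay-adapted reweighting of Jin et al.\ \citep{jin22}, and the variance
correction is in the spirit of Exp3.P \citep{auer02}.

\paragraph{Undelayed convex bandits.}
The rate $\widetilde O(k^{3/2}\sqrt T)$ is due to Bakhtiari, Jamieson,
Lattimore and Ratliff \citep{bjlr26}. They use a polynomial-time Newton method
with a focus region and restarts, and they allow adaptive adversaries. We do not
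improve that rate. In Lemma~\ref{lem:design}, the kernel
$z\mapsto(1-\lambda)X+\lambda z$ comes from Bubeck, Lee and Eldan
\citep{ble17}. Its Gaussian likelihood-ratio form and the comparison of smoothed
Hessians follow ideas of Lattimore and Gy\"orgy \citep{lg23}. The splitting step
is a variant of outlier removal \citep{dv04}. We combine these ingredients to
obtain a design for every distribution, which is what the weighted delayed
analysis needs.

\paragraph{Lower bounds.}
Part (a) of Theorem~\ref{thm:lower} is the standard blocking argument
\citep{wo02}, included for completeness. Part (b) inserts the query lower bound
of Rajaraman and Han \citep{rh26} into the capacity-to-query reduction of
\citep{xys26}. The latter paper obtained $\min\{T,k\sqrt{T_C}\}$, using strongly
convex losses.

\paragraph{Scope.}
Our guarantees are in expectation, against an oblivious adversary, with a known
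horizon. The scheduler relies on preemption. The learner of
Theorem~\ref{thm:sqrt} stores a net of size exponential in $k$. We leave open
the gap between $k^{5/4}$ and $k^{3/2}$, and whether a $\sqrt{T_C}$ bandit term
can be combined with the dimension-free delay term $GD\sqrt{\dtot}$. We do not
address the strongly convex results of \citep{xys26}.

\begin{thebibliography}{99}
\small
\bibitem{rar25} A.~Ryabchenko, I.~Attias and D.~M. Roy.
Capacity-constrained online learning with delays: scheduling frameworks and
regret trade-offs. arXiv:2503.19856, 2025.

\bibitem{rar26} A.~Ryabchenko, I.~Attias and D.~M. Roy.
Capacity-constrained online convex optimization with delayed feedback.
arXiv:2606.11711, 2026.

\bibitem{xys26} A.~Xiang, Y.~Yang and Y.~Shen.
Beyond peak backlog: conditional energy and temporal geometry in
capacity-constrained delayed bandit optimization. arXiv:2608.16216, 2026.

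\bibitem{bjlr26} A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff.
Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret.
arXiv:2611.33531, 2026.

\bibitem{fkm05} A.~Flaxman, A.~Kalai and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a
gradient. In \emph{SODA}, 2005.

\bibitem{vitter85} J.~S. Vitter. Random sampling with a reservoir.
\emph{ACM Transactions on Mathematical Software}, 11(1), 1985.

\bibitem{jgs16} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari.
Delay-tolerant online convex optimization: unified analysis and
adaptive-gradient algorithms. In \emph{AAAI}, 2016.

\bibitem{rar26b} A.~Ryabchenko, I.~Attias and D.~M. Roy.
A reduction from delayed to immediate feedback for online convex optimization
with improved guarantees. arXiv:2602.02634, 2026.

\bibitem{bistritz22} I.~Bistritz, Z.~Zhou, X.~Chen, N.~Bambos and J.~Blanchet.
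No weighted-regret learning in adversarial bandits with delays.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{jgs13} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari.
Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem{jin22} T.~Jin, T.~Lancewicki, H.~Luo, Y.~Mansour and A.~Rosenberg.
Near-optimal regret for adversarial MDP with delayed bandit feedback.
In \emph{NeurIPS}, 2022.

\bibitem{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{ble17} S.~Bubeck, Y.~T. Lee and R.~Eldan.
Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem{lg23} T.~Lattimore and A.~Gy\"orgy.
A second-order method for stochastic bandit convex optimisation.
In \emph{COLT}, 2023.

\bibitem{dv04} J.~Dunagan and S.~Vempala.
Optimal outlier removal in high-dimensional spaces.
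\emph{Journal of Computer and System Sciences}, 68(2), 2004.

\bibitem{wo02} M.~Weinberger and E.~Ordentlich.
On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 48(7), 2002.

\bibitem{rh26} N.~Rajaraman and Y.~Han.
The price of hidden curvature: improved lower bounds for bandit convex
optimization. arXiv:2607.18652, 2026.

\bibitem{ss12} S.~Shalev-Shwartz.
Online learning and online convex optimization.
\emph{Foundations and Trends in Machine Learning}, 4(2), 2012.
\end{thebibliography}

\appendix

\section{Imported results}

We use three results from the literature. The first two enter only
Theorem~\ref{thm:gradient}, and the third only Theorem~\ref{thm:lower}(b).

\begin{lemma}[One-point smoothing \citep{fkm05}]\label{lem:fkm}
Let $f$ be convex and $G$-Lipschitz on $\cK$, and let $0<\delta<r$. Then
$\cK_\delta+\delta\mathbb B^k\subseteq\cK$. For $y\in\cK_\delta$, let
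$f^\delta(y)$ be the average of $f$ over $y+\delta\mathbb B^k$. The function
$f^\delta$ is convex, and $f\le f^\delta\le f+G\delta$. For $U$ uniform on the
unit sphere, $\nabla f^\delta(y)=\frac k\delta\E[f(y+\delta U)U]$, and this
vector has norm at most $G$.
\end{lemma}

\begin{lemma}[Lazy projection; see \citep{ss12}]\label{lem:lazy}
Let $\cK'\ni0$ be closed and convex, and let
$y_i=\Pi_{\cK'}(-\eta\sum_{j\le i}b_j)$ for arbitrary vectors $b_j$. For every
$u\in\cK'$,
\[
 \sum_i\ip{b_i}{y_{i-1}-u}\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_i\|b_i\|^2 .
\]
\end{lemma}

\begin{lemma}[Query lower bound {\citep[Theorem~1.1]{rh26}}]\label{lem:rh}
There are universal constants $c',c''>0$ such that the following holds for all
sufficiently large $k$ and all $\varepsilon\in(0,1/2)$. Suppose a randomized
procedure makes
\[
 n<c'\min\{k^{5/2}/\varepsilon^2,\ k^2/\varepsilon^4\}
\]
adaptive value queries on $\mathbb B^k$, with independent $N(0,1)$ noise, and
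outputs $\hat x\in\mathbb B^k$. Then some convex $1$-Lipschitz $f$ on
$\mathbb B^k$ has $\E f(\hat x)-\min f\ge c''\varepsilon$.
\end{lemma}

\section{Proof of the exact energy theorem}

Each slot holds at most one round, so the capacity is respected. A slot with
counter zero accepts the next round dealt to it. Hence, between rounds, a
counter is positive exactly when its slot is occupied. All slots are empty after
round $T$, because $t+d_t\le T$. Each of the $T$ increments is thus counted in
exactly one weight, and $\sum_tw_t=T$.

Realize the coins as independent uniform variables $\zeta_t\in[0,1]$, with $t$
admitted if $\zeta_t\le1/n_t$. The evolution of a slot depends only on the
delays and on the variables $\zeta_t$ of its own rounds. In particular,
different slots are independent. Let $\cF_t$ be generated by
$\zeta_1,\ldots,\zeta_{t-1}$ and all the learner's seeds. Both $x_t$ and $n_t$
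are $\cF_t$-measurable.

Put $m_t=\lfloor d_t/C\rfloor$. For $0\le j\le m_t$, let $E_{t,j}$ be the event
that $t$ occupies its slot just after the admission step of round $t+jC$. The
counter is not reset while $t$ waits, so it equals $n_t+j$ on this event.
Therefore
\begin{equation}\label{eq:survive}
 \Pr(E_{t,j}\mid\cF_t)=\frac1{n_t}\prod_{l=1}^j\Bigl(1-\frac1{n_t+l}\Bigr)
 =\frac1{n_t+j}.
\end{equation}
Since $w_t=(n_t+m_t)\one_{E_{t,m_t}}$, we get
\[
 \E[w_t\mid\cF_t]=1,\qquad \E[w_t^2\mid\cF_t]=n_t+m_t .
\]
The first identity gives $\E R_T(u)=\E\Reg^w(u)$.

At the start of round $t$, the occupant of slot $t\bmod C$, if there is one, is
a round $t-jC\in\cB_t$. Such a round is the occupant exactly on the event
$E_{t-jC,\,j-1}$. Thus
\[
 n_t-1=\sum_{j\ge1:\ t-jC\in\cB_t}(n_{t-jC}+j-1)\one_{E_{t-jC,\,j-1}} .
\]
By \eqref{eq:survive}, every summand has expectation one. A given round $s$
appears in this sum for exactly $m_s$ values of $t$. So
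$\sum_t\E n_t=T+\sum_sm_s$, and $\E W=T+2\sum_sm_s$.

Finally, let $s\in\cB_t$. If $s$ and $t$ share a slot, they cannot both be
delivered, and $w_sw_t=0$. Otherwise $\E[w_sw_t]=1$ by independence. There are
$\sum_s(d_s-m_s)$ pairs of the second kind, which gives $\E S=T+2\dtot$.
\qed

\section{Proofs of the overlap and doubling lemmas}

Both proofs use the following observation. For a fixed $m$, the indices $i$ with
$a_i<m\le i$ overlap pairwise, since two such indices $j<i$ satisfy
$a_i<m\le j<i$.

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
The first inequality follows from the definition of $S$. For the second, let
$o_i$ be the total weight of $i$ and of all indices that overlap it. Then
$\sum_iw_io_i=S$, and Cauchy--Schwarz gives
\[
 \sum_iw_i\Bigl(\sum_{j\in A_i}w_j^2\Bigr)^{1/2}
 \le\sqrt S\,\Bigl(\sum_jw_j^2\sum_{i:\,j\in A_i}\frac{w_i}{o_i}\Bigr)^{1/2}.
\]
For fixed $j$, the indices in the inner sum overlap pairwise. Each of their
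values $o_i$ is therefore at least their total weight, and the inner sum is at
most one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Condition on the scheduler's coins. This fixes the delivery game and the
nondecreasing sequence $(\rho_n)$, and does not change the law of the seeds. Fix
a value $\rho$ of the sequence, and let $\{m,\ldots,m'\}$ be the set of indices
at which it is taken. Split the deliveries $i\ge1$ in this set into two groups.

Those with $a_i\ge m$ are exactly the deliveries processed by the copy of
$\cA_\rho$. They form a delivery game for that copy, with the inherited overlap
relation. Its energies are at most $S_{m'}$ and $W_{m'}$, so its expected
weighted regret is at most $K\rho$.

Those with $a_i<m$ overlap pairwise. The square of their total weight is thus at
most $S_{m'}\le\rho^2$, and they also contribute at most $K\rho$.

The sum of $2K\rho$ over powers of two up to $\rho_N$ is at most $4K\rho_N$. Now
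average over the coins and apply Theorem~\ref{thm:scheduler}.
\end{proof}

\section{Proof of the average-backlog theorem}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
If $\rho\ge T$, the weighted regret is at most $GDT\le GD\rho$. Otherwise put
\[
 \alpha=\nu kT/\rho,\qquad u_\delta=(1-\delta/r)u,\qquad
 g_i=\nabla f_i^\delta(y_{a_i}).
\]
Then $\|\hat g_i\|\le kM/\delta=G\alpha$. By Lemma~\ref{lem:fkm},
$\E_i\hat g_i=g_i$ and $\|g_i\|\le G$. The same lemma, with $\|u\|\le D$ and
$2r\le D$, gives
\[
 f_i(x_i)-f_i(u)\le\ip{g_i}{y_{a_i}-u_\delta}+2G\delta+GD\delta/r
 \le\ip{g_i}{y_{a_i}-u_\delta}+2GD\rho/T .
\]
Since $y_{i-1}$ is fixed under $\E_i$,
\[
 \E\ip{g_i}{y_{a_i}-u_\delta}
 \le\E\ip{\hat g_i}{y_{i-1}-u_\delta}+G\,\E\|y_{a_i}-y_{i-1}\| .
\]
Projection is nonexpansive, and the vectors $\hat g_j-g_j$ are martingale
differences with second moment at most $G^2\alpha^2$. Hence
\[
 \E\|y_{a_i}-y_{i-1}\|\le\eta\,\E\Bigl\|\sum_{j\in A_i}w_j\hat g_j\Bigr\|
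 \le\eta G\sum_{j\in A_i}w_j+\eta G\alpha\Bigl(\sum_{j\in A_i}w_j^2\Bigr)^{1/2}.
\]
Multiply by $w_i$ and sum. Lemmas~\ref{lem:lazy} and~\ref{lem:overlap} yield
\[
 \E\Reg^w(u)\le\frac{D^2}{2\eta}
 +\frac{\eta G^2}2\bigl(\alpha^2W+S+2\alpha\sqrt{SW}\bigr)+2GD\rho .
\]
The expression in parentheses is at most $2(S+\alpha^2W)\le2\rho^2$. The total
is therefore at most $\frac72GD\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
The test in Algorithm~\ref{alg:wrapper} is met as soon as $\rho^2\ge2S$ and
$\rho^4\ge2(\nu kT)^2W$. As $S\ge1$, it follows that
\[
 \rho_N\le2\sqrt{2S}+2\sqrt{\nu kT}\,(2W)^{1/4}.
\]
Apply Lemma~\ref{lem:doubling} with $K=4GD$. Jensen's inequality and
Theorem~\ref{thm:scheduler} give
\[
 \E R_T(x^*)\le cGD\bigl[\sqrt T+\sqrt{\dtot}+\sqrt{\nu kT}\,T_C^{1/4}\bigr].
\]
If $\nu\ge T^{-1/2}$, the last term dominates $\sqrt T$. If $\nu<T^{-1/2}$, any
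learner has regret at most $2MT\le\nu GDT\le GD\sqrt\nu\,T^{3/4}$. The stated
bound holds in both cases.
\end{proof}

\section{Proof of the design lemma}\label{app:design}

Let $c_1\ge3$ be a universal constant, and set
\[
 \epsilon=(c_1k\Lambda T)^{-2},\quad \ell=\ln\frac1\epsilon,\quad
 \kappa=6k\ell,\quad \lambda=\frac1{256\kappa\ell},\quad
 \beta_0=\frac{11\kappa}\lambda,\quad \epsilon_0=3\Lambda\epsilon\sqrt{k\beta_0}.
\]
We have $\beta_0\le ck^2\ell^3$ and $\ell^{3/2}\le c\epsilon^{-1/4}$, with
constants that do not depend on $c_1$. Hence
$\epsilon_0\le c\Lambda k^{3/2}\epsilon^{3/4}\le c\,c_1^{-3/2}/T$. Fix $c_1$ so
that $4\epsilon_0\le1/T$. Then $1\le\ell\le cL$. We prove the lemma with
$\beta=3\ell\beta_0$.

\paragraph{Step 1: splitting $q$.}
Consider a finitely supported distribution with mean $\mu$ and covariance
$\Sigma$, and put $\Gamma=\Sigma+\epsilon^2I$. Call it \emph{regular} if
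\begin{equation}\label{eq:regular}
 (z-\mu)^\top\Gamma^{-1}(z-\mu)\le\kappa\quad\text{for all $z$ in its support.}
\end{equation}
We claim that every distribution $p$ on $\cX$ becomes regular when conditioned
on a suitable set of mass at least $1/2$.

For a nonempty subset $Z$ of the support, let $\mu_Z$ be the conditional mean
and put
\[
 \Gamma_Z=\epsilon^2I+\sum_{z\in Z}p(z)(z-\mu_Z)(z-\mu_Z)^\top,
 \qquad \Gamma_\emptyset=\epsilon^2I .
\]
Choose $Z$ to minimize $\ln\det\Gamma_Z+\kappa(1-p(Z))$. All these matrices lie
between $\epsilon^2I$ and $(1+\epsilon^2)I$. Comparison with the whole support
gives
\[
 \kappa(1-p(Z))\le k\ln(1+\epsilon^{-2})\le3k\ell,
\]
so $p(Z)\ge1/2$.

Let $z\in Z$ and $v=z-\mu_Z$. A second-moment matrix is smallest about the mean,
so $\Gamma_{Z\setminus\{z\}}\preceq\Gamma_Z-p(z)vv^\top$. It follows that
\[
 \ln\det\Gamma_{Z\setminus\{z\}}-\ln\det\Gamma_Z
 \le\ln\bigl(1-p(z)v^\top\Gamma_Z^{-1}v\bigr)\le-p(z)v^\top\Gamma_Z^{-1}v .
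\]
By minimality the left side is at least $-\kappa p(z)$, so
$v^\top\Gamma_Z^{-1}v\le\kappa$. If $\Sigma$ is the conditional covariance, then
$\Gamma_Z=\epsilon^2I+p(Z)\Sigma\preceq\Gamma$. This proves the claim.

Apply the claim to $q$, then to $q$ conditioned on the remaining points, and so
on. After $J\le\lceil\log_2(1/\epsilon)\rceil\le3\ell$ steps we have disjoint
sets $Z_1,\ldots,Z_J$ of total mass at least $1-\epsilon$, such that each
$q(\cdot\mid Z_j)$ is regular. Steps 2--4 treat one regular distribution $p$
with support $Z$ and parameters $\mu,\Sigma,\Gamma$.

\paragraph{Step 2: likelihood ratios.}
Let $\xi\sim N(0,I)$ and $\tau=1-\lambda$. For $y\in\operatorname{conv}Z$, put
\[
 X=\mu+\tfrac{\sqrt\lambda}2\Gamma^{1/2}\xi,\qquad X_y=\tau X+\lambda y .
\]
Let $Q_y$ be the density of the law of $X_y$ with respect to the law of $X$,
evaluated at $X$. In the coordinates of $\xi$, the law of $X_y$ is
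$N(b,\tau^2I)$ with $b=2\sqrt\lambda\,\Gamma^{-1/2}(y-\mu)$. By
\eqref{eq:regular}, $\|b\|^2\le4\lambda\kappa=1/(64\ell)$. Since
$1-\tau^2\le2\lambda$,
\[
 \ln Q_y=-k\ln\tau+\frac{\|\xi\|^2}2-\frac{\|\xi-b\|^2}{2\tau^2}
 \ge-\frac1{\tau^2}\Bigl(\lambda\|\xi\|^2-\ip\xi b+\frac{\|b\|^2}2\Bigr).
\]
Each of the events $\|\xi\|>\sqrt k+2\sqrt\ell$ and
$-\ip\xi b>2\sqrt\ell\,\|b\|$ has probability at most $e^{-2\ell}=\epsilon^2$.
Outside them $\|\xi\|^2\le2\kappa$, and the expression in parentheses is at most
$\frac1{128}+\frac14+\frac1{128}<\tau^2\ln2$. Therefore
\begin{equation}\label{eq:tail}
 \Pr(Q_y<1/2)\le2\epsilon^2 .
\end{equation}
A Gaussian integral gives
\[
 \ln\E Q_y^2=-\frac k2\ln\bigl(1-(1-\tau^2)^2\bigr)+\frac{\|b\|^2}{2-\tau^2}
 \le4k\lambda^2+4\lambda\kappa\le5\lambda\kappa\le1,
\]
so $\E Q_y^2\le1+10\lambda\kappa$. For $z\in Z$ define
$h_0(z)=1+(Q_z-1)/\lambda$. As $\E Q_z=1$,
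\begin{equation}\label{eq:h0}
 \E h_0(z)^2\le1+10\kappa/\lambda\le\beta_0 .
\end{equation}

\paragraph{Step 3: the two mean inequalities.}
Fix $f\in\mathfrak F$. The function
$\bar f(y)=\min_{u\in\cK}\{f(u)+\Lambda\|y-u\|\}$ is a convex
$\Lambda$-Lipschitz extension of $f$ to $\R^k$. Let $F$ be its convolution with
$N(0,\epsilon^2I)$. Then $F$ is smooth and convex, and
$|F-\bar f|\le\Lambda\epsilon\sqrt k$. Gaussian integration by parts shows that
$0\preceq\nabla^2F\preceq(\Lambda/\epsilon)I$.

By the definition of $Q_z$ and convexity,
\begin{equation}\label{eq:optimism}
 \E[h_0(z)F(X)]=\E F(X)+\frac{\E F(X_z)-\E F(X)}\lambda\le F(z).
\end{equation}

We next bound the $p$-average of the left side from below. Put
$B=\E\nabla^2F(X)$. Since $X_\mu=X-\lambda(X-\mu)$, convexity and Gaussian
integration by parts give
\begin{equation}\label{eq:shrink}
 \E F(X_\mu)\ge\E F(X)-\lambda\E\ip{\nabla F(X)}{X-\mu}
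 =\E F(X)-\frac{\lambda^2}4\tr(\Gamma B).
\end{equation}
For $y\in\operatorname{conv}Z$, the bounds on $\nabla^2F$ and \eqref{eq:tail}
give
\[
 \E\nabla^2F(X_y)=\E[Q_y\nabla^2F(X)]
 \succeq\tfrac12\E\bigl[\one\{Q_y\ge\tfrac12\}\nabla^2F(X)\bigr]
 \succeq\tfrac12B-\Lambda\epsilon I .
\]
Let $z\in Z$ and $v=z-\mu$. Then $\|v\|\le1$ and $X_\mu+t\lambda v=X_{\mu+tv}$.
By Taylor's formula,
\begin{align*}
 \E F(X_z)-\E F(X_\mu)-\lambda\ip{\E\nabla F(X_\mu)}v
 &=\lambda^2\int_0^1(1-t)\,v^\top\E\nabla^2F(X_{\mu+tv})\,v\,dt\\
 &\ge\frac{\lambda^2}4v^\top Bv-\frac{\lambda^2}2\Lambda\epsilon .
\end{align*}
Average over $z\sim p$. The linear term vanishes, and the quadratic term becomes
$\frac{\lambda^2}4\tr(\Sigma B)$. Add \eqref{eq:shrink}, and use
$\tr((\Gamma-\Sigma)B)=\epsilon^2\tr B\le k\Lambda\epsilon$. This gives
$\sum_zp(z)\E F(X_z)\ge\E F(X)-\lambda^2k\Lambda\epsilon$. Since
$\lambda k\Lambda\epsilon\le\epsilon_0$, the identity in \eqref{eq:optimism}
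yields
\begin{equation}\label{eq:average}
 \sum_zp(z)\E[h_0(z)F(X)]\ge\E F(X)-\epsilon_0 .
\end{equation}

\paragraph{Step 4: a feasible query.}
The point $X$ may lie outside $\cK$, so we replace it by a nearby point of
$\operatorname{conv}Z$. Put
\[
 \chi(z)=\tfrac{\sqrt\lambda}2\ip\xi{\Gamma^{-1/2}(z-\mu)},\qquad
 \bar\chi=\chi\one\{|\chi|\le\tfrac12\},\qquad
 x=\mu+\sum_zp(z)\bar\chi(z)(z-\mu).
\]
Then $x=\sum_zp(z)\bigl(1+\bar\chi(z)-\ip p{\bar\chi}\bigr)z$ is a convex
combination of points of $Z$, so $x\in\cK$. From $\Sigma=\Gamma-\epsilon^2I$ we
obtain
\[
 X-x=\tfrac{\sqrt\lambda}2\epsilon^2\Gamma^{-1/2}\xi
 +\sum_zp(z)\bigl(\chi(z)-\bar\chi(z)\bigr)(z-\mu).
\]
The first term has $L^2$ norm at most $\epsilon\sqrt{\lambda k}\le\epsilon$.
Each $\chi(z)$ is a centered Gaussian with variance at most
$\lambda\kappa/4=1/(1024\ell)$. Hence
\[
 \E\bigl(\chi(z)-\bar\chi(z)\bigr)^2
 \le\bigl(\E\chi(z)^4\cdot2e^{-128\ell}\bigr)^{1/2}\le\epsilon^2 .
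\]
So $\|X-x\|$ has $L^2$ norm at most $2\epsilon$, and $f(x)-F(X)$ has $L^2$ norm
at most $3\Lambda\epsilon\sqrt k$.

By \eqref{eq:h0} and Cauchy--Schwarz, replacing $F(X)$ by $f(x)$ changes each of
$\E[h_0(z)F(X)]$ and $\E F(X)$ by at most $\epsilon_0$. Also
$F(z)\le f(z)+\epsilon_0$. Thus \eqref{eq:optimism} and \eqref{eq:average}
become
\begin{equation}\label{eq:piece}
 \E[h_0(z)f(x)]\le f(z)+2\epsilon_0,\qquad
 \sum_zp(z)\E[h_0(z)f(x)]\ge\E f(x)-3\epsilon_0 .
\end{equation}
The pair $(x,h_0)$ does not depend on $f$.

\paragraph{Step 5: mixing the pieces.}
Select piece $j$ with probability $\pi_j=q(Z_j)$, and draw $(x,h_0)$ for
$p=q(\cdot\mid Z_j)$. Set $h=h_0/\pi_j$ on $Z_j$ and $h=0$ elsewhere. With the
remaining probability, which is at most $\epsilon$, play a fixed point of $\cK$
and set $h=0$.

For $z\in Z_j$, the value $s(z)$ is the first expectation in \eqref{eq:piece}.
For $z$ outside all pieces, $s(z)=0\le f(z)$. This proves (a). Summing the
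second inequality of \eqref{eq:piece} with weights $\pi_j$ proves (b), with
error at most $3\epsilon_0+\epsilon\le1/T$. For (c), take $V=\beta_0/\pi_j$ on
$Z_j$ and $V=0$ outside all pieces. Then $\ip qV=J\beta_0\le\beta$.
\qed

\section{Proof of the exponential-weights lemma}

Let $s_i(z)=\E_i[h_i(z)f_i(x_i)]$, and put
\[
 e_i=\eta^2w_i^2\beta,\qquad
 \Delta_i=\sum_z\bigl(q_{a_i}(z)-q_{i-1}(z)\bigr)_+\le1,\qquad
 \phi_i=\ln\frac{q_{i-1}}{q_i}.
\]
The quantities $\theta_i$, $v_i$ and $\Delta_i$ are fixed under $\E_i$.

\paragraph{Step 1: one update.}
We have $q_{i-1}\theta_i=\min\{q_{i-1},q_{a_i}\}$ and $\theta_i\le1$. So
Lemma~\ref{lem:design}(c) gives $\E_iY_i^2\le v_i$ and
$\ip{q_{i-1}}{v_i}\le e_i$.

Where $v_i\le1$, the inequality $|\operatorname{clip}(y)-y|\le y^2/2$ gives
$\E_iY_i-v_i\le\E_i\psi_i\le\E_iY_i$, and also
$\E_i\psi_i^2\le(\sqrt{v_i}+v_i/2)^2\le3v_i$. Where $v_i>1$, we have $\psi_i=0$
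and $\E_iY_i\le\sqrt{v_i}\le v_i$. Thus, on all of $\cX$,
\[
 \E_iY_i-v_i\le\E_i\psi_i\le(\E_iY_i)_+,\qquad
 \E_i\psi_i^2\le3v_i,\qquad |\psi_i|\le1 .
\]
Here $\E_iY_i=\eta w_i\theta_is_i$. Lemma~\ref{lem:design}(a) and $f_i\ge0$ give
\[
 \E_i\psi_i(z)\le\eta w_i\bigl(f_i(z)+1/T\bigr).
\]
Part (a) also gives $s_i\le2$. Together with part (b), this yields
\begin{align*}
 \ip{q_{i-1}}{\E_i\psi_i}
 &\ge\eta w_i\bigl(\ip{q_{a_i}}{s_i}-\ip{(q_{a_i}-q_{i-1})_+}{s_i}\bigr)-e_i\\
 &\ge\eta w_i\bigl(\E_if_i(x_i)-1/T-2\Delta_i\bigr)-e_i .
\end{align*}

By Jensen's inequality and $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
 \phi_i=\psi_i-\ip{q_{i-1}}{\psi_i}+\gamma_i
 \quad\text{for a scalar }\gamma_i\text{ with}\quad
 0\le\gamma_i\le\ip{q_{i-1}}{\psi_i^2}\le1 .
\]
In particular
$\ip{q_{i-1}}{\phi_i^2}\le\ip{q_{i-1}}{\psi_i^2}+\gamma_i^2
\le2\ip{q_{i-1}}{\psi_i^2}$. Combining these estimates, for every $z\in\cX$,
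\begin{align}
 \E_i\phi_i(z)&\le\eta w_i\bigl(f_i(z)-\E_if_i(x_i)+2/T+2\Delta_i\bigr)+4e_i
 \le5\eta w_i+4e_i,\label{eq:mean}\\
 \E_i\ip{q_{i-1}}{\phi_i^2}&\le6e_i .\label{eq:second}
\end{align}

\paragraph{Step 2: movement during one wait.}
Fix $i$, and write $a=a_i$ and $\mathcal E=\sum_{j\in A_i}e_j$. We follow each
point until its mass first falls below half of its mass under $q_a$. For
$j\in A_i$ put
\[
 I_j(z)=\one\{q_l(z)\ge q_a(z)/2\text{ for all }a\le l<j\},\qquad
 \Phi(z)=\sum_{j\in A_i}I_j(z)\phi_j(z).
\]
Suppose $q_l(z)<q_a(z)/2$ for some $l\in A_i$. For the first such $l$ we have
$\Phi(z)=\ln(q_a(z)/q_l(z))>1/2$. If there is no such $l$, then
$\Phi(z)=\ln(q_a(z)/q_{i-1}(z))\ge1-q_{i-1}(z)/q_a(z)$. In both cases
$(1-q_{i-1}/q_a)_+\le2\Phi_+$ at $z$. Hence $\Delta_i\le2\ip{q_a}{\Phi_+}$.

The function $I_j$ is fixed under $\E_j$. Therefore
$\mathcal M=\sum_{j\in A_i}I_j(\phi_j-\E_j\phi_j)$ is a sum of martingale
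differences at each point. Since $q_aI_j\le2q_{j-1}$, \eqref{eq:second} gives
$\E\ip{q_a}{\mathcal M^2}\le12\mathcal E$. By \eqref{eq:mean},
\[
 \Phi_+\le5\eta\sum_{j\in A_i}w_j+4\mathcal E+|\mathcal M| .
\]
It follows that
$\E\Delta_i\le10\eta\sum_{j\in A_i}w_j+8\mathcal E+7\sqrt{\mathcal E}$. If
$\mathcal E\le1$, then $\mathcal E\le\sqrt{\mathcal E}$. If $\mathcal E>1$, then
$\Delta_i\le1\le\sqrt{\mathcal E}$. In either case,
\[
 \E\Delta_i\le10\eta\sum_{j\in A_i}w_j
 +15\eta\Bigl(\beta\sum_{j\in A_i}w_j^2\Bigr)^{1/2}.
\]
Lemma~\ref{lem:overlap} now gives
\begin{equation}\label{eq:drift}
 2\sum_iw_i\E\Delta_i\le10\eta S+30\eta\sqrt{\beta SW}
 \le25\eta S+15\eta\beta W .
\end{equation}

\paragraph{Step 3: summation.}
For $z\in\cX$ we have $\sum_i\phi_i(z)=\ln(q_0(z)/q_N(z))\ge-H$. Sum the first
inequality of \eqref{eq:mean} over $i$, and use $\sum_iw_i\le T$ and
\eqref{eq:drift}:
\[
 \E\Reg^w(z)\le\frac H\eta+2+2\sum_iw_i\E\Delta_i+4\eta\beta W
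 \le\frac H\eta+2+25\eta\rho^2=10\sqrt H\rho+2 .
\]
Replacing $u\in\cK$ by its nearest net point changes the weighted regret by at
most one. As $H\ge1$ and $\rho\ge1$, Lemma~\ref{lem:ew} follows.
\qed

\section{Proof of the lower bounds}

\paragraph{The delay terms.}
Put $b=d+1$, $k'=\min\{k,\lfloor T/b\rfloor\}$ and
$n=\lfloor T/(bk')\rfloor\ge1$. Divide the first $bk'n$ rounds into blocks of
length $b$, and assign $n$ blocks to each of the first $k'$ coordinates. On a
block assigned to coordinate $j$, every loss is $x\mapsto\pm x_j$, with one
independent uniform sign for the whole block. All later losses are zero.

No feedback from a block arrives before the block's last query, so the learner's
expected loss is zero. By Khintchine's inequality, the best point of the cube
has expected loss at most
\[
 -bk'\sqrt{n/2}\le-\tfrac12\sqrt{bk'T}.
\]
Since $bk'\ge\min\{bk,T/2\}$ and $bT\ge T+\dtot$, some choice of signs proves
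(a). The same construction with $k'=1$ forces regret $\frac12\sqrt{\dtot}$ on
the ball. For (b) it therefore suffices to force the second term on a separate
loss sequence.

\paragraph{The capacity term.}
A value that can influence $x_1,\ldots,x_T$ is delivered before round $T$. Its
round has delay $d$ and holds a slot during $d+1$ rounds. On every sample path,
the number of such values is thus at most
\[
 m=\min\{T,CT/(d+1)\}\le2T^2/T_C .
\]

We turn the learner into a query procedure. Given a noisy oracle for $f$,
simulate the learner. When it is due such a value for a round $t$, query the
oracle at $x_t$ and at $0$, and return the difference. This has law
$N(f(x_t)-f(0),2)$. At the end, output the average of $x_1,\ldots,x_T$. The
procedure makes at most $2m$ queries.

Apply Lemma~\ref{lem:rh} with $\varepsilon$ a small constant multiple of
$\min\{1,\sqrt k\,m^{-1/4},k^{5/4}m^{-1/2}\}$. By convexity, there is a convex
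$1$-Lipschitz $f$ for which the simulation satisfies
\begin{equation}\label{eq:sim}
 \E\sum_t\bigl(f(x_t)-\min f\bigr)
 \ge c\min\bigl\{T,\ \sqrt{kT}\,T_C^{1/4},\ k^{5/4}\sqrt{T_C}\bigr\}.
\end{equation}

It remains to make the losses bounded and differentiable. Extending and
convolving as in Step~3 of Appendix~\ref{app:design} gives a smooth convex
$1$-Lipschitz function $g$ with $|g-(f-f(0))|\le T^{-2}$ on the ball. Let
$\omega_t$ be independent $N(0,2)$ variables clipped at $\pm4\sqrt{\ln T}$, and
put $f_t=g+\omega_t$. Then $|f_t|\le2+4\sqrt{\ln T}$.

Given the history, each delivered value is within total variation distance
$T^{-2}+2T^{-4}\le2T^{-2}$ of its simulated counterpart. The two laws of
$(x_1,\ldots,x_T)$ are therefore within distance $2/T$. The sum in
\eqref{eq:sim} lies in $[0,2T]$, so its expectation changes by at most $4$. The
regret on $(f_t)$ equals $\sum_t(g(x_t)-\min g)$, which differs from that sum by
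at most $2/T$.

The minimum in \eqref{eq:sim} is at least $\sqrt T$, so these errors are
absorbed once $T$ exceeds a universal constant. Finally, some realization of
$(\omega_t)$ has expected regret at least the average. That realization is a
deterministic loss sequence as required.
\qed

\end{document}
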